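# An exact criterion for strong convergence of a monotone hybrid algorithm to the sunny generalized nonexpansive retraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation of $R_Fx$ is considered in a separable, uniformly convex and uniformly smooth Banach space. Here $F$ consists of the zeros of a maximal monotone operator which are fixed by a closed generalized nonexpansive mapping on a closed convex set $K$, and $R_F$ is the sunny generalized nonexpansive retraction onto $F$. A geometric condition on $K$ and $x$ is shown to be necessary and sufficient for the existence of a deterministic method which converges strongly to $R_Fx$ whenever $R_F$ exists. The condition has one version for exact evaluations and one for finite-precision evaluations. When it holds, a monotone hybrid algorithm attains the limit. In a separable space $L^p$, if $R_K$ exists, finite-precision methods exist for all $x\in K$ exactly when the duality mapping preserves the signs of weak limits on $K$, and the algorithm is then explicit. This covers the positive cone of $L^p[0,1]$. On the other hand, a renorming of $\ell^2$ with Opial's property is constructed in which, for a suitable $x$, every deterministic method fails.

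## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $A\subset E\times E^*$ be maximal monotone. Many problems amount to solving $0\in Au$. When $A$ is the subdifferential of a proper, convex and lower semicontinuous function, for example, the solutions are the minimizers of that function. The proximal point algorithm looks for a solution by iterating the resolvents $J_r$ of $A$. If the solution must also be fixed by a mapping $T$ defined on a closed convex set $K$, the set of interest is
$$F=F(T)\cap A^{-1}0 .$$

Hybrid methods obtain strong convergence by projecting a point $x$ onto outer approximations of $F$. Matsushita and Takahashi [15] gave such a method for relatively nonexpansive mappings. Su, Wang and Shang [18] gave a monotone version for closed hemi-relatively nonexpansive mappings, and Klin-eam and Suantai [10] combined it with resolvents. The related shrinking projection method [19] has been extended to wider classes of spaces [9], to Bregman distances [3] and, recently, to countable systems [20]. In these results the approximating sets are convex, and the limit is the generalized projection $\Pi_Fx$ or its Bregman analogue.

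A second line of work uses the sunny generalized nonexpansive retraction $R_F$ of Ibaraki and Takahashi [6] (see, e.g., [11, 13, 21]). There the mappings satisfy $\varphi(Ty,u)\le\varphi(y,u)$ for $u\in F$, where $\varphi$ is defined in Section 2. Consequently the approximating sets have convex images under the duality mapping $J$.

Aibinu [1, Theorem 3.3] proposed to reach the limit of the second line with the mappings of the first. In that theorem $E$ is uniformly convex and uniformly smooth, and $T:K\to E$ is closed and satisfies $\varphi(u,Ty)\le\varphi(u,y)$ for $u\in F(T)$. The iteration is
$$
\begin{cases}
x_1=x\in K,\quad K_0=Q_0=K,\\
u_n=J^{-1}(\lambda_nJx_n+(1-\lambda_n)JTR_KJ_{r_n}x_n),\\
v_n=J^{-1}(\beta_nJu_n+(1-\beta_n)JTR_KJ_{r_n}x_n),\\
K_n=\{u\in K_{n-1}\cap Q_{n-1}:\varphi(u,v_n)\le\varphi(u,x_n)\},\\
Q_n=\{u\in K_{n-1}\cap Q_{n-1}:\langle x_n-u,Jx-Jx_n\rangle\ge0\},\\
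x_{n+1}=R_{K_n\cap Q_n}x .
\end{cases}
$$
Strong convergence to $R_Fx$ is asserted when $F\neq\emptyset$, $\liminf(1-\lambda_n)>0$, $\beta_n\to1$ and $\inf r_n>0$. However, the argument shows that $K_n\cap Q_n$ is convex, whereas the last line of the iteration requires $J(K_n\cap Q_n)$ to be convex. Corollary 3.8 below shows that no deterministic iteration can give the assertion in its full generality.

This paper determines, for separable $E$, exactly when that conclusion can be obtained.

* Theorem 3.5 gives a necessary and sufficient condition on $K$ and $x$. It also shows that a monotone hybrid algorithm succeeds whenever any deterministic method does. The algorithm needs only $\limsup\lambda_n\beta_n<1$ and $\inf r_n>0$, and it converges to a point of $F$ even when $R_F$ does not exist.
* Theorem 3.6 makes the condition and the algorithm explicit in $L^p$, $1<p<\infty$. A sign property of $K$ is sufficient. If $R_K$ exists, as assumed in [1], this property is also necessary for finite-precision methods to exist for all $x\in K$.
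* Corollaries 3.7 and 3.8 show that Opial's property of $E$ does not decide the question. It is not necessary when $K\ne E$, and it is not sufficient when $K=E$.

The general condition is modelled on Baire's description of functions of the first class and on fragmentability [7]. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

In what follows, $E\neq\{0\}$ is a separable, uniformly convex and uniformly smooth real Banach space, and $K\subset E$ is nonempty, closed and convex. Weak convergence is written $\rightharpoonup$, and $B_\rho=\{u\in E:\|u\|\le\rho\}$.

**Definition 2.1. Duality mapping:** The mapping $J:E\to E^*$ is determined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. It is a bijection, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put
$$\varphi(u,y)=\|u\|^2-2\langle u,Jy\rangle+\|y\|^2 .$$
The function $\varphi(u,J^{-1}\cdot)$ is convex and continuous on $E^*$, and
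$$(\|u\|-\|y\|)^2\le\varphi(u,y)\le(\|u\|+\|y\|)^2,\tag{2.1}$$
$$\varphi(u,y)=\varphi(u,z)+\varphi(z,y)+2\langle u-z,Jz-Jy\rangle.\tag{2.2}$$

**Definition 2.2. Admissible pairs:** As in [1], $T:K\to E$ is called *generalized nonexpansive* if its fixed point set $F(T)$ is nonempty and $\varphi(u,Ty)\le\varphi(u,y)$ for $u\in F(T)$ and $y\in K$. It is *closed* if its graph is norm closed. A pair $(A,T)$ is *admissible* if $A\subset E\times E^*$ is maximal monotone, $T$ is closed and generalized nonexpansive, and $F=F(T)\cap A^{-1}0\ne\emptyset$. The graph of $A$ and the set $F$ are then closed. The resolvents $J_r=(J+rA)^{-1}J$, $r>0$, satisfy (see [12])
$$\varphi(u,J_ry)+\varphi(J_ry,y)\le\varphi(u,y),\qquad u\in A^{-1}0,\ y\in E.\tag{2.3}$$

**Definition 2.3. Generalized projection:** If $C$ is nonempty, closed and convex, $\Pi_Cy$ is the unique minimizer of $\varphi(\cdot,y)$ on $C$. For $u\in C$ (see [2, 8]),
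$$\langle u-\Pi_Cy,Jy-J\Pi_Cy\rangle\le0,\qquad \varphi(u,\Pi_Cy)+\varphi(\Pi_Cy,y)\le\varphi(u,y).\tag{2.4}$$

**Definition 2.4. Retraction:** A nonempty closed set $G\subset E$ will be called a *retract* if $JG$ is convex. By [6, 13], these are exactly the sunny generalized nonexpansive retracts of $E$. The value $z=R_Gx$ of the retraction is the unique $z\in G$ such that
$$\langle x-z,Jy-Jz\rangle\le0,\qquad y\in G.\tag{2.5}$$
It minimizes $\varphi(x,\cdot)$ on $G$. The family of convex retracts contained in $K$ is denoted by $\mathcal R(K)$.

**Definition 2.5. Mosco convergence:** For a nonempty closed set $G$, the notation $G_k\to G$ means that $\operatorname{dist}(y,G_k)\to0$ for every $y\in G$, and that $G$ contains the limit of every weakly convergent sequence $c_i\in G_{k_i}$ with $k_i\to\infty$.

**Definition 2.6. Methods:** Write $\tilde y\approx_\delta y$ if $\|J\tilde y-Jy\|\le\delta$. A *method* is a deterministic rule which produces a sequence of outputs in $E$, making finitely many requests before each output. A request asks for a value $Ty$ with $y\in K$, or a value $J_ry$, with a tolerance $\delta$. The answer may be any point related to the true value by $\approx_\delta$. Requests and outputs may depend in any way on $E$, $K$, $x$ and the earlier answers.

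A *finite-precision* method uses only positive tolerances, which it may choose as small as it likes. An *exact* method may also use $\delta=0$. A method *solves* $(K,x)$ if its outputs converge strongly to $R_Fx$ for every admissible pair for which $F$ is a retract, whichever answers are returned.

**Definition 2.7. Localization:** For a family $\mathcal P\subset\mathcal R(K)$, put
$$\mathcal P[S,W]=\{G\in\mathcal P:\ S\subset G,\ G\cap W=\emptyset\}.$$
Let $D\subset K$ be countable, possibly empty. The pair $(K,x)$ satisfies *condition $L(D)$* if the following holds. For every $\varepsilon>0$ and every nonempty $\mathcal P\subset\mathcal R(K)$ with bounded union, there are a finite set $S\subset D$ and a weakly compact set $W\subset E$ such that
$$\mathcal P[S,W]\ne\emptyset\quad\text{and}\quad\operatorname{diam}\{R_Gx:G\in\mathcal P[S,W]\}\le\varepsilon .$$

**Definition 2.8. Sign property:** Let $E=L^p(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. The set $K$ has the *sign property* if, whenever $c_k\in K$, $c_k\rightharpoonup c$ and $Jc_k\rightharpoonup d$,
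$$d\ge0\ \text{ a.e. on }\{c\ge0\},\qquad d\le0\ \text{ a.e. on }\{c\le0\}.\tag{2.6}$$

A change of density is a sign-preserving isometry, so $\mu$ is taken to be finite in all proofs. With $q=p/(p-1)$ and $\psi(b)=|b|^{q-1}\operatorname{sign}b$, one has, for nonzero $u$ and $\eta$,
$$Ju=\|u\|^{2-p}\psi^{-1}(u),\qquad J^{-1}\eta=\|\eta\|^{2-q}\psi(\eta).\tag{2.7}$$

Two known results will be used.

**Lemma 2.9** (see [8])**.** *If one of the sequences $\{u_n\}$, $\{y_n\}$ is bounded and $\varphi(u_n,y_n)\to0$, then $\|u_n-y_n\|\to0$.*

Since $\varphi(u,y)+\varphi(y,u)=2\langle u-y,Ju-Jy\rangle$, the lemma applies in particular when $\langle u_n-y_n,Ju_n-Jy_n\rangle\to0$.

**Lemma 2.10** (Young measures; see [22])**.** *Let $\mu$ be finite and let $\{f_k\}$ be bounded in $L^q(\mu)$. There are a subsequence and a measurable family of probability measures $\nu_\omega$ on $\mathbb R$, with $\iint|b|^q\,d\nu_\omega(b)\,d\mu(\omega)<\infty$, having the following property. If $g$ is a Carathéodory function and $\{g(\cdot,f_k)\}$ is uniformly integrable, then, along the subsequence, $g(\cdot,f_k)$ converges weakly in $L^1(\mu)$ to $\omega\mapsto\int g(\omega,b)\,d\nu_\omega(b)$.*

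## 3. Main Results

Let $x\in E$, and let $\{e_n\}$ be a dense sequence in $E$ in which each term occurs infinitely often. The parameters are assumed to satisfy
$$\lambda_n,\beta_n\in[0,1],\qquad\limsup_{n\to\infty}\lambda_n\beta_n<1,\qquad\inf_nr_n>0,\qquad0\le\delta_n\to0.\tag{3.1}$$
Choose $\rho\in\mathbb N$ with $K\cap B_\rho\ne\emptyset$, and consider the iteration
$$
\begin{cases}
K_0=K\cap B_\rho,\qquad y_n=\Pi_{K_{n-1}}e_n,\\
s_n\approx_{\delta_n}J_{r_n}y_n,\qquad z_n=\Pi_Ks_n,\qquad t_n\approx_{\delta_n}Tz_n,\\
u_n=J^{-1}(\lambda_nJy_n+(1-\lambda_n)Jt_n),\\
v_n=J^{-1}(\beta_nJu_n+(1-\beta_n)Jt_n),\\
K_n=\{u\in K_{n-1}:\varphi(u,v_n)\le\varphi(u,y_n)+2\delta_n(2\rho+\|s_n\|+\|t_n\|)\},\\
x_{n+1}=\Pi_{K_n}a_n .
\end{cases}\tag{3.2}
$$
If $K_n$ has no point of norm at most $\rho-2\|x\|$, the run is abandoned before its last line, and a new run begins with $n=1$ and with $\rho+1$ in place of $\rho$. The *anchors* $a_n\in E$ are specified in Theorems 3.5 and 3.6.

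The first lemma uses the standard argument for shrinking sets [5, 9]. Cuts with a vanishing slack also appear in [21].

**Lemma 3.1.** *For every admissible pair, only finitely many runs are abandoned. In the last run, with $F_\rho=F\cap B_\rho$, the following hold.*

1. *The sets $K_n$ are closed and convex, and $\bigcap_nK_n=F_\rho\ne\emptyset$.*
2. *If $a_n\to a$, then $\Pi_{K_n}a_n\to\Pi_{F_\rho}a$. The points $\Pi_{F_\rho}e_j$ are dense in $F_\rho$.*
3. *If $F$ is a retract, then so is $F_\rho$, and $R_{F_\rho}x=R_Fx$.*

*Proof.* The inequality defining $K_n$ is affine in $u$, so $K_n$ is closed and convex. By (2.2), $\tilde y\approx_\delta y$ implies $\varphi(u,\tilde y)\le\varphi(u,y)+2\delta\|\tilde y-u\|$. Together with (2.3) and (2.4), this gives, for $u\in F$,
$$\varphi(u,t_n)\le\varphi(u,y_n)-\varphi(J_{r_n}y_n,y_n)-\varphi(z_n,s_n)+2\delta_n(\|s_n-u\|+\|t_n-u\|).\tag{3.3}$$
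Moreover,
$$Jv_n=\lambda_n\beta_nJy_n+(1-\lambda_n\beta_n)Jt_n.\tag{3.4}$$
The convexity of $\varphi(u,J^{-1}\cdot)$ now shows that $F\cap B_\rho\subset K_n$. Hence a run is never abandoned if $\rho\ge2\|x\|+\|u\|$ for some $u\in F$. In the last run, weak compactness shows that $K_\infty=\bigcap_nK_n$ contains a point $\bar y$ with $\|\bar y\|\le\rho-2\|x\|$.

Let $w_n=\Pi_{K_n}a$. For $m\ge n$ and $u\in K_\infty$,
$$\varphi(w_m,w_n)\le\varphi(w_m,a)-\varphi(w_n,a),\qquad\varphi(w_n,a)\le\varphi(u,a).$$
By Lemma 2.9, $\{w_n\}$ is a Cauchy sequence, and its limit is $\Pi_{K_\infty}a$. If $a_n\to a$ and $w_n'=\Pi_{K_n}a_n$, then (2.4) gives
$$\langle w_n'-w_n,Jw_n'-Jw_n\rangle\le\langle w_n'-w_n,Ja_n-Ja\rangle\to0 .$$
Thus $w_n'\to\Pi_{K_\infty}a$.

Fix $j$, put $w=\Pi_{K_\infty}e_j$, and let $n\to\infty$ through the indices with $e_n=e_j$. Then $y_n\to w$. The sequences $\{s_n\}$, $\{z_n\}$ and $\{t_n\}$ are bounded, by (2.1), (2.3), (2.4) and the assumption on $T$. Since $w\in K_n$, it follows that $\varphi(w,v_n)\to0$, so $v_n\to w$. By (3.1) and (3.4), $t_n\to w$, and therefore $Tz_n\to w$.

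Inequality (3.3) and Lemma 2.9 now give $J_{r_n}y_n\to w$, $s_n\to w$ and $z_n\to w$. As $T$ is closed, $Tw=w$. The points $r_n^{-1}(Jy_n-JJ_{r_n}y_n)\in AJ_{r_n}y_n$ tend to zero, so $0\in Aw$. Hence $w\in F$.

For $u\in K_\infty$ one has $\varphi(u,\Pi_{K_\infty}e_j)\le\varphi(u,e_j)$. The points $\Pi_{K_\infty}e_j$ are therefore dense in $K_\infty$, and so $K_\infty=F_\rho$. This proves (1) and (2).

If $JF$ is convex, so is $JF_\rho$, which is its intersection with a ball. From $\varphi(x,R_Fx)\le\varphi(x,\bar y)$ and (2.1), $\|R_Fx\|\le2\|x\|+\|\bar y\|\le\rho$. This proves (3). ∎

Mosco convergence of retracts was studied in [6]. The following elementary facts about it are needed.

**Lemma 3.2.** *Let $G_k$ be retracts with $G_k\to G$. Then $G$ is a retract, and the following hold.*

1. *Suppose that $d\in JG$ whenever $c_i\in G_{k_i}$, $k_i\to\infty$ and $Jc_i\rightharpoonup d$. Then $R_{G_k}x\to R_Gx$.*
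2. *If $c_k\in G_k$, $Jc_k\rightharpoonup Jx$ and $x\notin G$, then $R_{G_k}x\not\to R_Gx$.*
3. *Suppose that the $G_k$ belong to $\mathcal R(K)$ and have bounded union, that $G_k\cap D\subset G\subset G_k$ for all $k$, and that $R_{G_k}x\not\to R_Gx$. Then $L(D)$ fails.*

*Proof.* Let $y,y'\in G$ be the limits of $y_k,y_k'\in G_k$, and let $t\in[0,1]$. The points $J^{-1}((1-t)Jy_k+tJy_k')\in G_k$ converge to $J^{-1}((1-t)Jy+tJy')$, which thus lies in $G$. So $G$ is a retract. Put $z=R_Gx$ and $w_k=R_{G_k}x$.

(1) Choose $y_k\in G_k$ with $y_k\to z$. Since $\varphi(x,w_k)\le\varphi(x,y_k)$, the sequence $\{w_k\}$ is bounded. Applying (2.5) to $w_k$ and $y_k$ gives
$$\langle w_k-z,Jw_k-Jz\rangle\le\langle x-z,Jw_k-Jz\rangle+o(1).$$
The upper limit of the right side is at most zero, by the hypothesis and (2.5). Hence $w_k\to z$.

(2) If $w_k\to z$, then $\langle x-w_k,Jc_k-Jw_k\rangle\le0$ yields $\langle x-z,Jx-Jz\rangle\le0$. So $x=z\in G$, a contradiction.

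(3) The limit $G$ is convex, so $\mathcal P=\{G,G_1,G_2,\dots\}\subset\mathcal R(K)$. Let $S\subset D$ be finite and $W$ weakly compact, with $\mathcal P[S,W]\ne\emptyset$. The assumed inclusions show that $G\in\mathcal P[S,W]$. Since $W$ is weakly sequentially compact and $G_k\to G$, also $G_k\in\mathcal P[S,W]$ for all large $k$. The diameter in Definition 2.7 is therefore at least $\limsup_k\|w_k-z\|>0$. ∎

The next lemma encodes a list of convex sets in one mapping. Infinite averages of mappings go back to Bruck [4], and a related encoding was used by Neumann [16]. The weights below are chosen so as to give property (2).

**Lemma 3.3.** *To each sequence $\mathbf C=(C_i)$ of closed convex sets with nonempty intersection one can assign a continuous generalized nonexpansive mapping $T_{\mathbf C}:E\to E$, with $F(T_{\mathbf C})=\bigcap_iC_i$, so that the following hold.*

1. *If $\mathbf C$ and $\mathbf C'$ have the same first $m$ terms and both intersections meet $B_\rho$, then $\|JT_{\mathbf C}y-JT_{\mathbf C'}y\|\le2^{2-m}(\|y\|+\rho)$.*
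2. *If $y\notin\bigcap_iC_i$, there is $m$ such that $T_{\mathbf C'}y=T_{\mathbf C}y$ for every $\mathbf C'$ with the same first $m$ terms as $\mathbf C$.*

*Proof.* Define
$$\pi_i(y)=2^{-i}\max\Big\{0,\ 1-i\sum_{l<i}\operatorname{dist}(y,C_l)\Big\},\qquad JT_{\mathbf C}y=Jy+\sum_{i\ge1}\pi_i(y)(J\Pi_{C_i}y-Jy).$$
If $\bigcap_iC_i$ meets $B_\rho$, then $\|\Pi_{C_i}y\|\le\|y\|+2\rho$ by (2.1) and (2.4). This gives (1), and shows that the series converges uniformly on bounded sets. Each $\Pi_{C_i}$ is continuous, by (2.4) and Lemma 2.9, so $T_{\mathbf C}$ is continuous. By convexity,
$$\varphi(u,T_{\mathbf C}y)\le\varphi(u,y)-\sum_i\pi_i(y)\varphi(\Pi_{C_i}y,y),\qquad u\in\bigcap_iC_i .$$
Points of the intersection are fixed. For any other $y$, let $l$ be the first index with $y\notin C_l$. Then $\pi_l(y)=2^{-l}$, so $T_{\mathbf C}y\ne y$. Moreover, $\pi_i(y)=0$ for $i>\max\{l,1/\operatorname{dist}(y,C_l)\}$, which gives (2). ∎

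The last lemma is the main step in $L^p$. It verifies the hypothesis of Lemma 3.2(1) without weak continuity of $J$.

**Lemma 3.4.** *Let $E=L^p(\mu)$, and let $G_k$ be retracts with $G_k\to G$. If $c_k\in G_k$, $c_k\rightharpoonup c$, $Jc_k\rightharpoonup d$ and (2.6) holds, then $d\in JG$.*

*Proof.* Note that $c\in G$. If $c=0$, then $d=0=Jc$, so assume $c\ne0$. The segment from $Jc$ to $d$ has a last point $\eta_0$ in the closed convex set $JG$. Suppose that $\eta_0\ne d$. By (2.6), $\operatorname{sign}\eta_0=\operatorname{sign}c$ a.e. In particular, $\eta_0\ne0$.

Let $M=\sup_k\|c_k\|$, so that $\|\eta_0\|\le M$. Pass to a subsequence along which $\|c_k\|$ converges and Lemma 2.10 holds for $f_k=Jc_k$. Then $d(\omega)=\int b\,d\nu_\omega(b)$. By (2.7), $c$ is a positive multiple of $\omega\mapsto\int\psi\,d\nu_\omega$. For $0<t<1$ and $a\in\mathbb R$, define
$$\Phi_t(\omega,a)=\psi^{-1}\Big(\int\psi\big((1-t)a+tb\big)\,d\nu_\omega(b)\Big).$$

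**Step 1:** Let $\eta\in JG$ with $\|\eta_0\|/2\le\|\eta\|\le M$. It will be shown that, for small $t$, there is a scalar $\theta$ such that
$$\eta':=\theta\,\Phi_t(\cdot,\eta(\cdot))\in JG,\qquad\theta=1+o(t),\qquad\|\eta\|-3Mt\le\|\eta'\|\le M.\tag{3.5}$$
Both the required smallness of $t$ and the term $o(t)$ are uniform in $\eta$.

Put $w_k=J^{-1}((1-t)\eta+tJc_k)$ and $w^*=(1-t)\eta+td$. Along a subsequence, $w_k\rightharpoonup w$ and $\|w_k\|\to\ell$, where $\|\eta\|-2Mt\le\ell\le M$. The sets $JG_k$ are convex and $\operatorname{dist}(\eta,JG_k)\to0$. Hence $\operatorname{dist}(w_k,G_k)\to0$, and so $w\in G$.

Let $\varpi$ be the modulus of continuity of $J^{-1}$ on the ball of radius $M$. Since $Jw_k\rightharpoonup w^*$ and $\|w\|,\|w^*\|\le\ell$,
$$0\le\ell(\ell-\|w\|)\le\ell^2-\langle w,w^*\rangle=\lim_k\langle w_k-J^{-1}\eta,\ Jw_k-w^*\rangle\le2Mt\,\varpi(2Mt).$$
Thus $\ell-\|w\|=o(t)$ uniformly in $\eta$.

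The functions $\psi((1-t)\eta+tJc_k)$ are bounded in $L^p$, hence uniformly integrable. Lemma 2.10 and (2.7) give $w=\ell^{2-q}\psi(\Phi_t(\cdot,\eta))$. As $(2-q)(p-1)=p-2$,
$$Jw=(\ell/\|w\|)^{p-2}\,\Phi_t(\cdot,\eta).$$
So $\eta'=Jw$ satisfies (3.5).

**Step 2:** Put $\tau=\|\eta_0\|/(6M)$ and $t=\tau/m$, with $m$ large. Starting from $\eta_{m,0}=\eta_0$, Step 1 can be applied $m$ times, because the norm decreases in total by at most $3M\tau=\|\eta_0\|/2$. This gives $\eta_{m,1},\dots,\eta_{m,m}\in JG$. The claim is that
$$\eta_{m,m}\to e^{-\tau}\eta_0+(1-e^{-\tau})d\quad\text{a.e. as }m\to\infty.\tag{3.6}$$

Fix $\omega$ outside a null set, so that $\nu_\omega$ has a finite $q$th moment and the countably many pointwise relations above hold at $\omega$. If $c(\omega)=0$, then $\eta_0(\omega)=d(\omega)=0$ and $\Phi_t(\omega,0)=0$. Hence every $\eta_{m,i}(\omega)$ is zero.

If $c(\omega)\ne0$, then by (2.6) the segment from $\eta_0(\omega)$ to $(\eta_0(\omega)+d(\omega))/2$ lies in the interior of a compact interval $I$ with $0\notin I$. Let $\gamma=\min\{2,q\}>1$. There is a constant $C$ such that
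$$|\psi(a+h)-\psi(a)-\psi'(a)h|\le C(|h|^\gamma+|h|^q),\qquad a\in I,\ h\in\mathbb R .$$
Take $h=t(b-a)$ and integrate with respect to $\nu_\omega$. Since $\psi^{-1}$ is smooth near $\psi(I)$,
$$\Phi_t(\omega,a)=(1-t)a+td(\omega)+o(t)\quad\text{uniformly for }a\in I .$$
Together with (3.5), this gives a function $\kappa(t)\to0$ such that
$$|\eta_{m,i+1}(\omega)-(1-t)\eta_{m,i}(\omega)-td(\omega)|\le t\kappa(t)\quad\text{whenever }\eta_{m,i}(\omega)\in I .$$
For $i\le m$, the number $(1-t)^i\eta_0(\omega)+(1-(1-t)^i)d(\omega)$ lies on the above segment. By induction, for large $m$, the value $\eta_{m,i}(\omega)$ differs from this number by at most $it\kappa(t)\le\tau\kappa(t)$ and remains in $I$. This proves (3.6).

The sequence $\{\eta_{m,m}\}$ is bounded in $L^q$, so (3.6) also holds weakly. Its limit belongs to $JG$ and lies beyond $\eta_0$ on the segment. This contradicts the choice of $\eta_0$. ∎

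**Theorem 3.5.** *Let $K$ be a nonempty closed convex subset of a separable, uniformly convex and uniformly smooth Banach space $E$, and let $x\in E$.*

*(i) Some finite-precision method solves $(K,x)$ if and only if $L(\emptyset)$ holds.*

*(ii) Some exact method solves $(K,x)$ if and only if $L(D)$ holds for some countable $D\subset K$.*

*If $L(D)$ holds, there is a rule for the anchors with the following property. Under (3.1), for every admissible pair, the sequence (3.2) converges strongly to a point of $F$, and this point is $R_Fx$ whenever $F$ is a retract. The rule makes two exact requests per step if $D\ne\emptyset$, and none if $D=\emptyset$.*

*The conditions in (i) and (ii) remain necessary if only $A=0$ and continuous mappings $T$ are considered.*

*Proof.* **Step 1:** *Definition of the anchors.* Assume $L(D)$. Fix $\rho,k\in\mathbb N$, and let $\mathcal P_0$ consist of the members of $\mathcal R(K)$ contained in $B_\rho$. Proceed by transfinite recursion. As long as
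$$\mathcal P_\alpha=\mathcal P_0\setminus\bigcup_{\alpha'<\alpha}\mathcal P_0[S_{\alpha'},W_{\alpha'}]$$
is nonempty, choose $S_\alpha$ and $W_\alpha$ for $\mathcal P_\alpha$ as in Definition 2.7, with $\varepsilon=2^{-k}$. Put $\xi_\alpha=R_Gx$ for one $G\in\mathcal P_\alpha[S_\alpha,W_\alpha]$. Each step removes at least one set, so the recursion exhausts $\mathcal P_0$. The resulting table does not depend on $A$ or $T$. Note that $S_\alpha\subset B_\rho$.

If $D\ne\emptyset$, write $D=\{\zeta_1,\zeta_2,\dots\}$. At step $n$, decide whether $\zeta_n\in F$ by evaluating $T\zeta_n$ and $J_1\zeta_n$ exactly. Call $\alpha$ *active* at step $n$ if $K_n\cap W_\alpha=\emptyset$ and all points of $S_\alpha$ have been found to lie in $F$.

Let $b_n^k$ be the value $\xi_\alpha$ for the least active $\alpha$ in the table for $(\rho,k)$. Put $b_n^k=x$ if no index is active. Let $k(n)$ be the largest $k\le n$ such that
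$$\|b_n^{i+1}-b_n^i\|\le2^{1-i}\quad\text{for all }1\le i<k,$$
and put $a_n=b_n^{k(n)}$. This last choice is in the spirit of Lepskii's rule [14].

**Step 2:** *Convergence.* Consider the last run and fix $k$. The set of active indices grows with $n$. By Lemma 3.1 and weak compactness, $\alpha$ is eventually active exactly when
$$S_\alpha\subset F_\rho\quad\text{and}\quad F_\rho\cap W_\alpha=\emptyset.\tag{3.7}$$
Hence $b_n^k$ is eventually equal to a point $b^k$.

If $\|b^{i+1}-b^i\|>2^{1-i}$ for some $i$, then $k(n)$ and $a_n$ are eventually constant. Otherwise $k(n)\to\infty$ and $\limsup_n\|a_n-b^i\|\le2^{2-i}$ for every $i$, so $a_n\to\lim_ib^i$. In both cases Lemma 3.1 shows that $\{x_n\}$ converges to a point of $F$.

Suppose that $F$ is a retract. Then $F_\rho\in\mathcal P_0$, so some index satisfies (3.7). For the least such $\alpha$ one has $F_\rho\in\mathcal P_\alpha[S_\alpha,W_\alpha]$. Therefore $\|b^k-R_Fx\|\le2^{-k}$ for all $k$. The second case above occurs, so $a_n\to R_Fx$, and $x_n\to R_Fx$. Taking $\delta_n>0$ when $D=\emptyset$ completes the proof of sufficiency in (i) and (ii).

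**Step 3:** *Preparation for necessity.* Let $\mathcal H$ be the countable family of half-spaces $\{u:\langle u,f\rangle\le r\}$, where $r$ is rational and $f$ runs through a countable dense subset of $E^*\setminus\{0\}$. Suppose that a nonempty bounded closed convex set $G$ misses a closed ball. The two sets are bounded and strongly separated, so some member of $\mathcal H$ contains $G$ in its interior and misses the ball. In particular, $G$ is the intersection of the members of $\mathcal H$ whose interiors contain it.

Suppose that a method solves $(K,x)$. Only the pairs with $A=0$ and $T=T_{\mathbf C}|_K$ will be used, where $\mathbf C\in\mathcal H^{\mathbb N}$ and $K\cap\bigcap_iC_i\ne\emptyset$. The resolvents are then the identity, and requests for them are answered exactly.

In case (i), put $D=\emptyset$. In case (ii), answer all requests exactly, and let $D$ be the set of all points at which the method evaluates one of these mappings. By Lemma 3.3(2), each request has only countably many possible answers. By induction on the number of requests, $D$ is countable.

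Assume that $L(D)$ fails for a number $\varepsilon>0$ and a family $\mathcal P$ of subsets of some ball $B_\rho$. A *state* consists of a finite set $S\subset D$ and a finite list $C_1,\dots,C_m\in\mathcal H$ such that the family
$$\{G\in\mathcal P:\ S\subset G\subset\operatorname{int}C_1\cap\dots\cap\operatorname{int}C_m\}$$
is nonempty. This family equals $\mathcal P[S,W]$ for the weakly compact set $W=\bigcup_{i\le m}(B_\rho\setminus\operatorname{int}C_i)$. Its values $R_Gx$ therefore form a set of diameter greater than $\varepsilon$.

**Step 4:** *Construction of a divergent run.* Enumerate as $U_1,U_2,\dots$ the closed balls with positive rational radii and centres in a countable dense set. Begin with the empty state and $\bar x_0=0$. At each stage the state and a record of answers are extended, and the following property is maintained:

> The recorded answers are valid for $T_{\mathbf C}$ whenever $\mathbf C$ continues the current list and $\bigcap_iC_i$ contains $S$ and meets $B_\rho$.

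Stage $k$ has three parts.

(a) If some member of the current family misses $U_k$, append a half-space from $\mathcal H$ which contains that member in its interior and misses $U_k$.

(b) Choose $G_k$ in the current family with $\|R_{G_k}x-\bar x_{k-1}\|>\varepsilon/2$. Continue the list to a sequence $\mathbf C^k$ in $\mathcal H$ whose intersection is $G_k$ and whose terms all contain $G_k$ in their interiors. The recorded answers are valid for $T_{\mathbf C^k}$. Resume the method, answering with the exact values of this mapping. The outputs converge to $R_{G_k}x$. Stop at a new output $\bar x_k$ with $\|\bar x_k-\bar x_{k-1}\|>\varepsilon/2$, and record the answers given.

(c) Replace the list by a longer initial segment of $\mathbf C^k$. In case (i), the finitely many new tolerances are positive, so by Lemma 3.3(1) a sufficiently long segment maintains the property. In case (ii), add to $S$ the new evaluation points which lie in $G_k$; they belong to $D$. By Lemma 3.3(2), a sufficiently long segment fixes the values at the other new points. In both cases $G_k$ belongs to the family of the new state.

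The lists unite to form a sequence $\mathbf C$. Put $G=K\cap\bigcap_iC_i$. Each $C_i$ contains all but finitely many $G_k$. Hence $G$ contains every set $S$ used, and every weak cluster point of a sequence chosen from the sets $G_k$. In particular, $G$ meets $B_\rho$.

If $y\in G\cap U_k$, nothing was appended in part (a) of stage $k$. Every $G_l$ with $l\ge k$ therefore meets $U_k$. It follows that $G_k\to G$, and $G$ is a retract by Lemma 3.2.

All the recorded answers are valid for $T_{\mathbf C}|_K$, whose fixed point set is $G$. With these answers, the outputs contain the subsequence $\{\bar x_k\}$, which is not a Cauchy sequence. This contradiction proves necessity. ∎

In $L^p$ the transfinite tables can be replaced by an explicit rule. Begin each run with $a_0=x$ and $m_1=1$, and put
$$
\begin{aligned}
H_n&=J^{-1}\big(\operatorname{co}\{J\Pi_{K_n}e_j:1\le j\le m_n\}\big),\\
(a_n,m_{n+1})&=
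\begin{cases}
(R_{H_n}x,\ m_n+1)&\text{if }\operatorname{dist}(u,K_n)\le1/m_n\text{ for all }u\in H_n,\\
(a_{n-1},\ m_n)&\text{otherwise.}
\end{cases}
\end{aligned}\tag{3.8}
$$
The set $H_n$ is always a compact retract. The point $JR_{H_n}x$ minimizes the convex function $\|\eta\|^2-2\langle x,\eta\rangle$ over the polytope $JH_n$.

**Theorem 3.6.** *Let $E=L^p(\mu)$ be separable, with $\mu$ $\sigma$-finite and $1<p<\infty$, and let $K\subset E$ be nonempty, closed and convex. Consider the following statements.*

*(a) $K$ has the sign property.*

*(b) For every $x\in E$, every admissible pair and all parameters satisfying (3.1), the sequence generated by (3.2) and (3.8) converges strongly to a point of $F$, and this point is $R_Fx$ whenever $F$ is a retract.*

*(c) For every $x\in K$, some finite-precision method solves $(K,x)$.*

*Then (a) implies (b), and (b) implies (c). If $K$ is a retract, the three statements are equivalent.*

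*Proof.* **Step 1:** *(a) implies (b).* Consider the last run. Suppose first that the test in (3.8) is passed only finitely often. Then $a_n$ is eventually constant, and $\{x_n\}$ converges to a point of $F$ by Lemma 3.1.

This case cannot occur when $F$ is a retract. Indeed, let $m$ be the final value of $m_n$. By Lemma 3.1 and the uniform continuity of $J^{-1}$ on bounded sets, $H_n$ converges in the Hausdorff metric to
$$J^{-1}\big(\operatorname{co}\{J\Pi_{F_\rho}e_j:j\le m\}\big).$$
If $F$ is a retract, this set lies in $F_\rho\subset K_n$, so the test would be passed again.

Suppose now that the test is passed at the steps $n_1<n_2<\cdots$. Then $m_{n_k}=k$. Put $G_k=H_{n_k}$. For $k\ge j$, this set contains $\Pi_{K_{n_k}}e_j$, which tends to $\Pi_{F_\rho}e_j$, and these limits are dense in $F_\rho$. Every point of $G_k$ is within $1/k$ of $K_{n_k}$, so weak cluster points lie in every $K_n$. Hence $G_k\to F_\rho$.

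Let $c_i\in G_{k_i}$, with $k_i\to\infty$ and $Jc_i\rightharpoonup d$. Along a subsequence, $c_i\rightharpoonup c$. Choose $c_i'\in K$ with $\|c_i'-c_i\|\to0$. Then $c_i'\rightharpoonup c$ and $Jc_i'\rightharpoonup d$, so (2.6) holds. Lemma 3.4 gives $d\in JF_\rho$. By Lemma 3.2, $F_\rho$ is a retract and $R_{G_k}x\to R_{F_\rho}x$. Therefore $a_n\to R_{F_\rho}x$, and Lemma 3.1 gives (b).

Taking $\delta_n>0$ shows that (b) implies (c).

**Step 2:** *(c) implies (a) when $K$ is a retract.* Suppose that $c_k\in K$, $c_k\rightharpoonup c$, $Jc_k\rightharpoonup d$, and (2.6) fails. After replacing $K$ by $-K$ if necessary, there is a set $Z$ of positive measure on which $c\ge0>d$. Since $JK$ is closed and convex, $x=J^{-1}d$ belongs to $K$.

Observe that $\liminf_k\int_Zc_k^+\,d\mu>0$. Otherwise, since $\int_Zc_k\,d\mu\to\int_Zc\,d\mu\ge0$, a subsequence of $\{c_k\}$ would tend to zero in $L^1(Z)$. As $\liminf_k\|c_k\|\ge\|d\|>0$, formula (2.7) would give $Jc_k\to0$ in measure on $Z$ along this subsequence. This would force $d=0$ on $Z$. After discarding finitely many terms, one may therefore assume that $\inf_k\int_Zc_k^+\,d\mu>0$.

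Let $\rho=\sup_k\|c_k\|$ and define
$$
\begin{aligned}
G&=\{y\in K\cap B_\rho:\ y\ge0\text{ on }Z\},\\
G_k&=\{y\in K\cap B_\rho:\ y\ge\lambda c_k\text{ on }Z\text{ for some }\lambda\ge0\}.
\end{aligned}
$$
These sets are convex, $c\in G\subset G_k$, and $c_k\in G_k$. The inequality $y^+\ge\lambda c_k^+$ on $Z$ bounds $\lambda$ uniformly in $k$ and $y$. Hence each $G_k$ is closed. For the same reason, every weak cluster point $y$ of a sequence chosen from the $G_k$ satisfies $y\ge\lambda c\ge0$ on $Z$ for some $\lambda\ge0$. Thus $G_k\to G$.

By (2.7),
$$JG_k=\{\eta\in JK:\ \|\eta\|\le\rho,\ \eta\ge\lambda Jc_k\text{ on }Z\text{ for some }\lambda\ge0\},$$
which is convex. So $G_k\in\mathcal R(K)$. Since $x<0$ on $Z$, one has $x\notin G$. By Lemma 3.2(2) and (3), $L(\emptyset)$ fails. Theorem 3.5(i) shows that (c) is false. ∎

The following consequences are obtained from Theorems 3.5 and 3.6.

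**Corollary 3.7.** *Let $E$ and $K$ be as in Theorem 3.6. Statement (b) of that theorem holds in each of the following cases:*

1. *$K$ consists of nonnegative functions;*
2. *every bounded sequence in $K$ has an a.e. convergent subsequence;*
3. *$p=2$.*

*Proof.* Let $c_k\in K$, $c_k\rightharpoonup c$ and $Jc_k\rightharpoonup d$. Along a subsequence, $\|c_k\|\to\ell$. If $\ell=0$, then $d=0$, so assume $\ell>0$. In case (1), $d\ge0$. On $\{c=0\}$ the nonnegative functions $c_k$ tend to zero in $L^1$, so $Jc_k\to0$ in measure and $d=0$ there. In case (2), $d=\ell^{2-p}\psi^{-1}(c)$. In case (3), $d=c$. In each case (2.6) holds. ∎

Case (3) contains the known Hilbert space conclusion. For an instance of case (1), let $K$ be the positive cone of $L^p[0,1]$, and let $F$ consist of the members of $K$ which are measurable with respect to a sub-$\sigma$-algebra. By (2.5), the limit for $x\in K$ is the conditional expectation of $x$.

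Recall that $E$ has *Opial's property* if $\liminf_k\|\xi_k\|<\liminf_k\|\xi_k+\zeta\|$ whenever $\xi_k\rightharpoonup0$ and $\zeta\ne0$. The space $L^p[0,1]$ lacks it for $p\ne2$ [17], so case (1) shows that it is not necessary. It is not sufficient either.

**Corollary 3.8.** *There are a uniformly convex and uniformly smooth space $E$, isomorphic to $\ell^2$ and with Opial's property, and a point $x\in E$, such that no method, even an exact one, solves $(E,x)$.*

*Proof.* Write the points of the Hilbert space $\mathbb R\times\mathbb R\times\ell^2$ as $\xi=(s,t,h)$, and denote Hilbert norms by $|\cdot|$. Let $\chi$ be an odd $C^\infty$ function which equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. With $r=|(t,h)|$, define
$$\Gamma(\xi)=\chi\Big(\frac{s}{|\xi|}\Big)\frac{t|h|^2}{r}\quad\text{if }r>0,\qquad\Gamma(\xi)=0\quad\text{if }r=0 .$$
The function $\Gamma$ is even and homogeneous of degree two. Off the line $\{r=0\}$ it is smooth, and $|\Gamma|\le Cr^2$, $|\nabla\Gamma|\le Cr$ and $\|\nabla^2\Gamma\|\le C$. Hence $\Gamma$ is Fréchet differentiable everywhere, with a Lipschitz gradient.

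For small $\varepsilon\in(0,1)$, the function $f=\frac12|\cdot|^2+\varepsilon\Gamma$ is strongly convex and has a Lipschitz gradient. Thus $\|\xi\|=\sqrt{2f(\xi)}$ is an equivalent norm which is uniformly convex and uniformly smooth, and $J=\nabla f$. This defines $E$.

The gradient of $\Gamma$ vanishes on $\{s=0\}$. So $\xi_k\rightharpoonup0$ implies $J\xi_k-\xi_k\to0$, and hence $J\xi_k\rightharpoonup0$. By strong convexity there is $\kappa>0$ with
$$f(\xi_k+\zeta)\ge f(\xi_k)+\langle\zeta,J\xi_k\rangle+\kappa|\zeta|^2 .$$
Opial's property follows.

For $|h|\le1$, differentiation gives $J(1,0,h)=(1,\varepsilon|h|,h)$. For each unit vector $b\in\ell^2$, the segment $G_b=\{(1,0,\tau b):0\le\tau\le1\}$ is therefore a convex retract. Let $x=(1,1,0)$. The vectors $(0,1,-\varepsilon b)$ and $(0,\varepsilon,b)$ are orthogonal, so (2.5) gives
$$R_{G_b}x=(1,0,\varepsilon b).$$

Put $G=\{(1,0,0)\}$, and let $D\subset E$ be countable. The sets $G_b\setminus G$ are pairwise disjoint, so only countably many of them meet $D$. There are thus unit vectors $b_k\rightharpoonup0$ with $G_{b_k}\cap D\subset G$. Then $G\subset G_{b_k}$ and $G_{b_k}\to G$, but $R_{G_{b_k}}x\not\to R_Gx$. By Lemma 3.2(3), $L(D)$ fails. Since $D$ was arbitrary, Theorem 3.5(ii) applies. ∎

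## 4. Conclusion

In separable, uniformly convex and uniformly smooth spaces, the conclusion of [1, Theorem 3.3] can be obtained by a deterministic method, for all data for which $R_F$ exists, exactly under the localization condition of Theorem 3.5. The monotone hybrid algorithm (3.2) then attains it. For convex retracts $K$ in separable $L^p$, finite-precision methods exist for all starting points exactly when $K$ has the sign property.

Condition (3.1) allows, for example, $\lambda_n=1$, $\beta_n=\frac12$, $r_n=1$ and the nonsummable tolerances $\delta_n=1/\log(n+1)$. These values of $\lambda_n$ and $\beta_n$ are excluded in [1].

No rate of convergence is claimed, and the general anchor rule of Theorem 3.5, unlike (3.8), is not constructive. Whether the sign property is also necessary for exact methods is left open.

**Abbreviation**

a.e.: almost everywhere.
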